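\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\st{\operatorname{St}}
\def\enc{\operatorname{StEnc}}
\def\dec{\operatorname{StDec}}
\def\E{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Using Countability to Prove a Limitation on Perfectly Secure Steganography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
B.~Ryabko and D.~Ryabko proved that, for some sources of $n$-bit
covertexts with entropy at least $n-1$, no perfectly secure stegosystem
of Kolmogorov complexity $2^{o(n)}$ transmits $\Omega(n)$ secret bits. In
their model the sender draws one covertext and decoding is error-free. We
prove this theorem in a few lines, in the same model and with a stronger
conclusion: no perfectly secure stegosystem of finite complexity
transmits anything. The reason is that the sources preserved by a system
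that transmits something lie in a hyperplane, and there are only
countably many programs.
\end{abstract}

\section{Introduction}

In steganography Alice hides a secret text for Bob in an ordinary message,
called a covertext, and hopes that an observer Eve will not notice. In
Cachin's model \cite{ca} the covertexts come from a probabilistic source,
and a stegosystem is perfectly secure if hiding the text leaves their
distribution exactly as it was.

Here is a small example, the basic step of a system from \cite{rr11}. The
covertext has two bits. Alice sends $00$ and $11$ as they are, but on
drawing $01$ or $10$ she lets her secret bit decide which of these two
words to send. This is perfectly secure for a source $\mu$ if and only if
$$
\mu(01)=\mu(10),
$$
as happens for every i.i.d.\ source. So the system relies on a linear
relation between the probabilities of covertexts.

Ryabko and Ryabko \cite{rr09} showed that some sources of almost maximal
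entropy have no perfectly secure stegosystem of linear capacity and
subexponential Kolmogorov complexity. Their source is uniform on an
incompressible set. They use Stirling's formula and inequalities for
conditional complexity to show that a certain part of this set is hard to
describe given the rest, and then recover that part by iterating the
encoder. The journal version \cite[Theorem~2]{rr11} streamlines the
estimates and keeps this plan. We know of no other proof.

Our proof needs neither the estimates nor the iteration. Every perfectly
secure stegosystem that transmits anything relies on a linear relation, as
in the example. Programs supply only countably many such relations, and we
take a source that satisfies none of them. This is the whole proof of
Theorem~\ref{th:main}, which contains the theorem of \cite{rr09}.

The argument in \cite{rr09} also gives something that is not part of the
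statement there: an exponential lower bound for the uniform distribution on
any set of $2^{n-1}$ words of nearly maximal complexity. So that this is not
lost, we give a separate short proof of it, with a better constant
(Theorem~\ref{th:flat}).

The linear view of perfect security is not new. Filler and Fridrich
\cite{ff} showed that the sources preserved by a fixed embedding
operation, acting independently on the letters, lie in a linear space
determined by that operation. Avoiding countably many null sets is a
standard device; our contribution is to notice that these two ideas
suffice here. Related limitations in other models are due to Dedi\'c et
al.\ \cite{dirr}, who bound the number of samples that a black-box encoder
needs, and to Horel et al.\ \cite{hprv}, who defeat any given protocol by
a source of high min-entropy chosen for that protocol.

\section{Preliminaries}

The model is that of \cite{rr09}. Let $A=\{0,1\}$ and $n\ge1$. Alice draws
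a covertext $x$ from a distribution $\mu$ on $A^n$. Her secret text
$y=y_1y_2\dots$ is an infinite sequence of independent fair bits,
independent of $x$; its distribution is denoted by $\omega$. Logarithms are
binary, and $h$ is the Shannon entropy.

\begin{definition}[stegosystem]
A stegosystem $\st_n$ consists of an encoder and a decoder. To each pair
$(x,y)$ the encoder assigns a number $t(x,y)\ge0$ of secret bits and a word
$\enc(x,y)\in A^n$, which is sent to Bob. The decoder is a map
$\dec\colon A^n\to\{0,1\}^*$. A stegosystem for the source $\mu$ must decode
correctly: $\dec(\enc(x,y))=y_1\dots y_{t(x,y)}$ whenever $\mu(x)>0$.
\end{definition}

Write $Q(x,z)=\omega\{y:\enc(x,y)=z\}$ for the probability that the encoder
turns $x$ into $z$.

\begin{definition}[perfect security]
A stegosystem for $\mu$ is perfectly secure if the word sent has
distribution $\mu$, that is,
\begin{equation}\label{eq:sec}
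\sum_{x\in A^n}\mu(x)Q(x,z)=\mu(z)\qquad\text{for all }z\in A^n.
\end{equation}
\end{definition}

\begin{definition}[speed of transmission]
The speed of $\st_n$ is $v_n(\st_n)=\E_{\mu\times\omega}\,t(x,y)/n$.
\end{definition}

The Kolmogorov complexity $K$ of an object is the length of a shortest
binary program that computes it, and is infinite if there is none; see
\cite{lv}. For Theorem~\ref{th:main} we need just one property, which does
not depend on how programs are run: there are only countably many
stegosystems of finite complexity.

\section{Main results}

\begin{theorem}\label{th:main}
For every $n$ there is a distribution $P_n$ on $A^n$ with $h(P_n)\ge n-1$
such that every perfectly secure stegosystem for $P_n$ of finite Kolmogorov
complexity has speed $0$.

In particular, for any $\delta>0$, stegosystems $\st_n$ for $P_n$ with
$\log K(\st_n)=o(n)$ and $v_n(\st_n)\ge\delta$ fail to be perfectly secure
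for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Fix $n$. For each stegosystem of finite complexity and each word $z$ with
$Q(z,z)\ne1$, consider the linear equation
\begin{equation}\label{eq:hyp}
\sum_{x\in A^n}w(x)Q(x,z)=w(z)
\end{equation}
in the $2^n$ real unknowns $w(x)$. The unknown $w(z)$ does not cancel, so
the solutions form a hyperplane. There are countably many of these
hyperplanes and each has volume zero. Hence some point $w$ of the cube
$[1,2]^{2^n}$ lies on none of them. Put $P_n(x)=w(x)/\sum_{x'}w(x')$. All
these probabilities are at most $2/2^n$, so $h(P_n)\ge n-1$.

Now take a perfectly secure stegosystem for $P_n$ of finite complexity. By
(\ref{eq:sec}), equation (\ref{eq:hyp}) holds for every $z$, so the choice of
$w$ forces $Q(z,z)=1$ for every $z$. Since $P_n(z)>0$ and decoding is correct,
the fixed word $\dec(z)$ is then a prefix of $y$ with probability $1$. Only
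the empty word has this property. Thus $t=0$ always, and the speed is $0$.

The last assertion follows because $\log K(\st_n)=o(n)$ implies that
$K(\st_n)$ is finite for all large $n$.
\end{proof}

This completes the proof of the theorem of \cite{rr09}. The rest of the
section contains two complements. For them we take the usual meaning of
computing an encoder: the program is given $x$, reads bits of $y$ as it
needs them, and halts on every pair $(x,y)$. By K\"onig's lemma it reads at
most the first $m$ bits of $y$, for some $m$ which can be found by trying
$m=1,2,\dots$ So the numbers $Q(x,z)$ are rational and can be computed from
the program and $n$.

First, with this convention the source can be written down. Read $x$ as an
integer between $0$ and $2^n-1$ and take
\begin{equation}\label{eq:expl}
w(x)=2^{x/2^n}\in[1,2].
\end{equation}
The polynomial $T^{2^n}-2$ is irreducible over $\mathbb Q$ by Eisenstein's
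criterion, so these $2^n$ numbers are linearly independent over $\mathbb Q$.
Hence $w$ lies on none of the hyperplanes (\ref{eq:hyp}).

Second, we recover the bound for the sources used in \cite{rr09}.

\begin{theorem}\label{th:flat}
Let $\mu$ be uniform on a set $X\subset A^n$ of size $2^{n-1}$. With the
above convention on programs, every perfectly secure stegosystem for $\mu$
of speed at least $\delta$ satisfies
$$
K(\st_n)\ge \delta2^{n-1}-\bigl(2^n-K(X)\bigr)-O(n).
$$
\end{theorem}

\begin{proof}
As in \cite{rr09}, we use the stegosystem to describe $X$. We do it through
the standard decomposition of a finite Markov chain into closed classes.
We may assume $K(\st_n)<\infty$.

Call $C\subset A^n$ \emph{closed} if $Q(x,z)=0$ for all $x\in C$,
$z\notin C$. A \emph{class} is a minimal nonempty closed set. Intersections of
closed sets are closed, so distinct classes are disjoint. By
(\ref{eq:sec}), $X$ is closed. Let $U$ be the union of the classes contained
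in $X$. Inputs from $U$ already contribute $\mu(U)$ to the probability of an
output in $U$, so by (\ref{eq:sec}) inputs from $X\setminus U$ contribute
nothing. Thus $X\setminus U$ is closed. It contains no class, so it is
empty, and $X$ is a union of classes.

Let $\ell(z)$ be the length of $\dec(z)$, and give $z$ the weight
$2^{-\ell(z)}$. For $x\in X$ the encoder outputs $z$ only if $y$ begins with
$\dec(z)$, so
\begin{equation}\label{eq:pre}
Q(x,z)\le2^{-\ell(z)}.
\end{equation}
Summing over $z$ in the class of $x$, we see that every class in $X$ has
weight at least $1$. Let $r\le 2^n$ be the number of all classes of weight at
least $1$. They can be listed given $n$ and $\st_n$, and then one bit for
each of them specifies $X$. Hence $K(X)\le K(\st_n)+r+O(n)$.

For $z\in X$, (\ref{eq:sec}) and (\ref{eq:pre}) give
$2^{1-n}\le2^{-\ell(z)}$. So $\ell(z)+1\le n$, and
$2^{-\ell(z)}\le1/(\ell(z)+1)\le1-\ell(z)/n$. As the word sent is uniform on
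$X$, we obtain
$$
r\le\sum_{z\in A^n}2^{-\ell(z)}\le2^n-\sum_{z\in X}\frac{\ell(z)}n
=2^n-2^{n-1}v_n(\st_n)\le 2^n-\delta2^{n-1},
$$
which proves the theorem.
\end{proof}

There are at least $2^{2^n}/(2^n+1)$ sets of size $2^{n-1}$, so one of them
has $K(X)\ge2^n-O(n)$. For it, $K(\st_n)\ge\delta2^{n-1}-O(n)$. In the proofs
in \cite{rr09,rr11} the coefficient of $2^{n-1}$ is of order $\delta^2$ for
small $\delta$.

\section{Possible extensions}

Suppose that Alice draws a fixed number $M$ of independent covertexts and
sends one word. It is stated without proof in \cite[Section~4]{rr09} that,
for some sources, a perfectly secure system of complexity $2^{o(n)}$ then
needs $M=2^{\Omega(n)}$ to transmit $\delta n$ bits. The proof of
Theorem~\ref{th:main} gives a source for which no $M$ is enough. Let
$Q(x_1,\dots,x_M;z)$ be the probability of sending $z$ after drawing
$x_1,\dots,x_M$, and replace (\ref{eq:hyp}) by
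$$
\sum_{x_1,\dots,x_M}w(x_1)\cdots w(x_M)\,Q(x_1,\dots,x_M;z)
=w(z)\Bigl(\sum_xw(x)\Bigr)^{M-1}.
$$
If $Q(z,\dots,z;z)\ne1$, the monomial $w(z)^M$ does not cancel. The solutions
are then the zeros of a nonzero polynomial and have volume zero. Choose
$w\in[1,2]^{2^n}$ outside these sets for all $M$, all $z$ and all systems of
finite complexity. For such a system perfect security forces
$Q(z,\dots,z;z)=1$ for every $z$, and correct decoding again makes every
$\dec(z)$ empty.

Like the theorem of \cite{rr09}, our results concern perfect security only,
and the proof of Theorem~\ref{th:main} uses this in an essential way. For the
source given by (\ref{eq:expl}), overwriting the $\lfloor n/2\rfloor$ lowest
bits of the covertext with secret bits changes each probability only by a
factor $1+O(2^{-n/2})$.

\begin{thebibliography}{9}

\bibitem{ca} C.~Cachin. An information-theoretic model for steganography.
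\emph{Information and Computation}, 192:41--56, 2004.

\bibitem{dirr} N.~Dedi\'c, G.~Itkis, L.~Reyzin, S.~Russell. Upper and lower
bounds on black-box steganography. \emph{Journal of Cryptology},
22(3):365--394, 2009.

\bibitem{ff} T.~Filler, J.~Fridrich. Complete characterization of perfectly
secure stego-systems with mutually independent embedding operation. In
\emph{Proc.\ IEEE ICASSP}, 2009.

\bibitem{hprv} T.~Horel, S.~Park, S.~Richelson, V.~Vaikuntanathan. How to
subvert backdoored encryption: security against adversaries that decrypt
all ciphertexts. arXiv:1802.07381, 2018.

\bibitem{lv} M.~Li, P.~Vit\'anyi. \emph{An Introduction to Kolmogorov
Complexity and Its Applications}. Springer, 2nd edition, 1997.

\bibitem{rr09} B.~Ryabko, D.~Ryabko. Using Kolmogorov complexity for
understanding some limitations on steganography. arXiv:0901.4023, 2009.

\bibitem{rr11} B.~Ryabko, D.~Ryabko. Constructing perfect steganographic
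systems. \emph{Information and Computation}, 209, 2011. arXiv:0809.1593.

\end{thebibliography}

\end{document}
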